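\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{example}[theorem]{Example}
\newtheorem{lemma}[theorem]{Lemma}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\PC}{\mathcal{PC}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\one}{\mathbf{1}}
\begin{document}

\title{Geometric means that are efficient for every reciprocal matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the Analytic Hierarchy Process, alternatives are ranked by a vector computed from a reciprocal matrix, and this vector should be efficient (Pareto optimal). It is known that the geometric mean of any collection of columns is efficient, with or without weights. Each spanning tree of comparisons determines a vector, and the columns come from the stars. Here we 1) determine all families of spanning trees whose weighted geometric means are always efficient; 2) show that, for $n\geq4$ alternatives, the largest such family has $\max_k k^{n-k}$ members; and 3) determine all formulas, given by products of fixed real powers of the entries, that are efficient for every reciprocal matrix. These formulas are parametrized by the spanning tree polytope, of dimension $\binom n2-1$, in which the means of columns occupy a simplex of dimension $n-1$.
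\end{abstract}

\section{Introduction}\label{s1}

The Analytic Hierarchy Process of Saaty \cite{Saaty} ranks $n$ alternatives from estimates of the ratios of their values. The estimates form a positive $n$-by-$n$ matrix $A=[a_{ij}]$ with
\[
a_{ij}a_{ji}=1,\qquad 1\leq i,j\leq n,
\]
called a \emph{reciprocal}, or \emph{pair-wise comparison}, matrix. We write $\PC_n$ for the set of these matrices and assume throughout that $n\geq3$.

If $A=[w_i/w_j]$ for a positive vector $w$, then $A$ is \emph{consistent} and $w$ gives the ranking. Otherwise the ratios $w_i/w_j$ can only approximate the entries. A positive vector $w$ is \emph{efficient} for $A$ if every positive $v$ with
\[
\left|\frac{v_i}{v_j}-a_{ij}\right|\leq\left|\frac{w_i}{w_j}-a_{ij}\right|\quad\text{for all }i,j
\]
is a multiple of $w$. The set of efficient vectors is denoted by $\cE(A)$, and proportional vectors are identified. A way of computing $w$ from $A$ is \emph{universally efficient} if $w\in\cE(A)$ for every $A\in\PC_n$.

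Blanquero, Carrizosa and Conde \cite{BCC} showed that the entry-wise geometric mean of all columns is universally efficient, whereas the Perron eigenvector need not be efficient. Furtado and Johnson \cite{FJ1} proved that any nonempty collection of columns may be used in the mean. They also found two efficient vectors with an inefficient geometric mean, and asked when such a mean is efficient. Later they extended their theorem to all weighted geometric means of the columns \cite{FJ2}, which is the closest earlier result to ours. They have also covered $\cE(A)$ by sets, attached to Hamiltonian cycles, that are closed under weighted geometric means \cite{FJ3}, and proved the universal efficiency of the geometric mean of the right and the inverted left Perron vectors \cite{FJ4}.

Two notions allow us to ask how far the theorem on columns extends. First, a spanning tree $T$ on $\{1,\ldots,n\}$ determines a \emph{tree vector} $w^T$ by the conditions $w^T_i/w^T_j=a_{ij}$ for $\{i,j\}\in T$. (Transposes are written with $\top$.) Every tree vector is efficient, and the star centered at $j$ gives the $j$-th column; see \cite[Remark 3]{FJ5}. The geometric mean of all tree vectors equals that of all columns \cite{LSG,BT}. Second, a \emph{monomial rule} is a formula
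\[
w_k=\prod_{i<j}a_{ij}^{\gamma_{kij}},\qquad k=1,\ldots,n,
\]
whose real exponents do not depend on $A$. Every geometric mean of tree vectors with fixed weights is a monomial rule.

Sections \ref{s2} and \ref{s3} collect the tools that we need. In Section \ref{s4} we prove that the universally efficient monomial rules are exactly the limits of weighted logarithmic least squares rules (Theorem \ref{thrules}). The efficiency of these limits is routine; the new assertion is that there are no others. We then list the rules without repetition (Theorem \ref{thpoly}). In Section \ref{s5} we extend the theorems of \cite{FJ1,FJ2} to every family of trees for which they are true. All weighted geometric means from a family are universally efficient if and only if any two of its trees become the same tree, up to parallel edges, when their common edges are contracted (Theorem \ref{thtrees}). In Section \ref{s6} we find the exact size of the largest such family. It is $n^{n-o(n)}$, as against $n$ for the columns (Theorem \ref{thcount}). Section \ref{s7} contains concluding remarks.

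\section{Technical background}\label{s2}

For $A\in\PC_n$ and a positive vector $w$, let $G(A,w)$ be the digraph on $\{1,\ldots,n\}$ with an arc $i\to j$, $i\neq j$, whenever $w_i/w_j\geq a_{ij}$. The following is the only earlier result on efficiency that our proofs use.

\begin{theorem}\label{thBCC}
{\rm\cite{BCC}} We have $w\in\cE(A)$ if and only if $G(A,w)$ is strongly connected.
\end{theorem}

That our definition of efficiency agrees with the one in \cite{BCC} is shown in \cite{FJ1}. The result that we generalize is the next one. The case in which all nonzero weights are equal is the theorem of \cite{FJ1}.

\begin{theorem}\label{thFJ}
{\rm\cite{FJ2}} If $A\in\PC_n$ and $\lambda_1,\ldots,\lambda_n\geq0$ have sum $1$, then the vector with entries $w_i=\prod_j a_{ij}^{\lambda_j}$ lies in $\cE(A)$.
\end{theorem}

Let $E$ be the edge set of the complete graph on $\{1,\ldots,n\}$. Subgraphs are identified with their edge sets, and a \emph{tree} is a spanning tree of this graph unless stated otherwise. For a nonempty proper set $S$ of vertices, the \emph{cut} $D_S$ consists of the edges with exactly one end in $S$. A cycle $C$ is \emph{fundamental} for a tree $T$ if $|C\setminus T|=1$, and a cut $D$ is \emph{fundamental} for $T$ if $|D\cap T|=1$. For $e\notin T$ there is exactly one cycle $C(e,T)$ whose only edge outside $T$ is $e$. For $f\in T$ there is exactly one cut $D(f,T)$ whose only edge in $T$ is $f$. A directed cycle enters $S$ as often as it leaves it. Therefore, for $e\notin T$ and $f\in T$,
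\begin{equation}\label{orth}
f\in C(e,T)\iff e\in D(f,T)\iff C(e,T)\cap D(f,T)=\{e,f\}.
\end{equation}

Let $\cS$ be the space of real skew-symmetric $n$-by-$n$ matrices. For $X\in\cS$ and $e=\{i,j\}$ with $i<j$, put $X_e=X_{ij}$, and let $\langle X,Y\rangle=\sum_{e\in E}X_eY_e$. The matrix $U^{ij}\in\cS$ has $1$ in position $i,j$, has $-1$ in position $j,i$, and is $0$ elsewhere. Let $V$ be the space of real $n$-vectors with sum $0$. We write $\one$ for the vector of ones and $\one_S$ for the indicator vector of a set $S$. For $x\in\mathbb{R}^n$ let $\delta x=[x_i-x_j]\in\cS$. Then
\[
\langle Y,\delta x\rangle=x^{\top}Y\one\quad\text{and}\quad Y\one\in V\qquad(Y\in\cS).
\]

A \emph{circulation} is an element of $\cS$ orthogonal to every $\delta x$. The support of a nonzero circulation contains a cycle. Fix a direction on each cycle $C$, and let $z_C$ be the sum of the $U^{ij}$ over its arcs $i\to j$. This is a circulation. For a tree $T$, the matrix with entries $(z_{C(e,T)})_f$, $e\notin T$, $f\in T$, is \emph{totally unimodular}: all its minors are $0$ or $\pm1$ \cite[Section 19.3]{Sch}.

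Finally, we use two standard existence results. By Gordan's theorem, if a subspace of $\mathbb{R}^m$ contains no entry-wise positive vector, then its orthogonal complement contains a nonzero nonnegative vector \cite[Section 7.8]{Sch}. By Brouwer's theorem, a continuous map $F:V\to V$ with $x^{\top}F(x)\geq0$ on some sphere centered at $0$ has a zero \cite[Section 9.1]{Evans}.

\section{Additional facts on monomial rules}\label{s3}

Taking entry-wise logarithms, put $X=\log A\in\cS$ and $x=\log w$. We call $R=X-\delta x$ the \emph{residual}. It is \emph{positive on a cut} if, for some nonempty proper $S$, we have $R_{ij}>0$ for all $i\in S$ and $j\notin S$. This says that no arc of $G(A,w)$ leaves $S$, so Theorem \ref{thBCC} takes the following form.

\begin{lemma}\label{lcut}
A vector is inefficient if and only if its residual is positive on a cut.
\end{lemma}

After scaling $w$ so that the product of its entries is $1$, a monomial rule is just a linear map $\Phi:\cS\to V$. Let $\cU_n$ be the set of universally efficient monomial rules. By Lemma \ref{lcut}, $\cU_n$ is closed.

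Let $\Phi_T$ be the rule giving $w^T$. For a probability vector $\mu=(\mu_T)$ on the trees, the corresponding weighted geometric mean is given by $\Phi_\mu=\sum_T\mu_T\Phi_T$. For a cycle $C$ and an edge $e$, let
\[
\nu(e,C)=\sum_{T:\ C\setminus T=\{e\}}\mu_T,
\]
and define $k_C\in\cS$ by $(k_C)_e=\nu(e,C)(z_C)_e$.

\begin{lemma}\label{lres}
For every $X\in\cS$,
\[
X-\delta\Phi_\mu X=\sum_C\langle z_C,X\rangle\,k_C .
\]
\end{lemma}

\begin{proof}
The residual $R^T=X-\delta\Phi_TX$ vanishes on $T$. If $e\notin T$ and $C=C(e,T)$, then $\langle z_C,X\rangle=\langle z_C,R^T\rangle=(z_C)_eR^T_e$. Thus $R^T_e=\langle z_C,X\rangle(z_C)_e$. Multiply by $\mu_T$ and sum over $T$.
\end{proof}

Given positive numbers $c=(c_e)_{e\in E}$, the \emph{weighted logarithmic least squares rule} $\Lambda_c$ sends $X$ to the $x\in V$ that minimizes $\sum_ec_e(X-\delta x)_e^2$. By the normal equations, this is the unique $x\in V$ for which $c\circ(X-\delta x)$ is a circulation, where $\circ$ is the entry-wise product.

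The next lemma is not new. The formula goes back to Kirchhoff; see \cite{BTT} for general least squares problems and \cite{LSG,BT} for equal weights in our setting. The efficiency for equal weights is in \cite{BCC}. We include a proof because it is the model for Section \ref{s5}.

\begin{lemma}\label{lK}
If $\mu_T$ is proportional to $\prod_{e\in T}c_e$, then $\Phi_\mu=\Lambda_c$. Moreover, $\Lambda_c\in\cU_n$.
\end{lemma}

\begin{proof}
For $e\in C$, adding $e$ is a bijection from the trees with $C\setminus T=\{e\}$ to the connected spanning subgraphs whose only cycle is $C$. So $c_e\nu(e,C)$ is the same for all $e\in C$, and $c\circ k_C$ is a multiple of $z_C$. By Lemma \ref{lres}, if $R$ is a residual of $\Phi_\mu$, then $c\circ R$ is a circulation. This proves the formula. Also $\langle c\circ R,\delta\one_S\rangle=0$ for every $S$, so $R$ is not positive on a cut.
\end{proof}

Now let $p:E\to\mathbb{R}$, and let $\cT_p$ be the set of trees that maximize $\sum_{e\in T}p(e)$. Put $c_e(t)=c_et^{p(e)}$. By Lemma \ref{lK},
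\begin{equation}\label{layer}
\Lambda_{p,c}:=\lim_{t\to\infty}\Lambda_{c(t)}
=\frac{\sum_{T\in\cT_p}\left(\prod_{e\in T}c_e\right)\Phi_T}{\sum_{T\in\cT_p}\prod_{e\in T}c_e}.
\end{equation}
Limits of this kind are known in optimization as layered least squares \cite{VY}.

\section{Universally efficient monomial rules}\label{s4}

We say that a monomial rule $\Phi$ has the \emph{cycle property} if
\begin{itemize}
\item $\Phi\delta x=x$ for all $x\in V$; and
\item for every directed cycle $C$ of length at least $3$, there is a nonzero $X\in\ker\Phi$ that vanishes off $C$ and has $X_{ij}\geq0$ for every arc $i\to j$ of $C$.
\end{itemize}
Efficiency is a condition on cuts. Our first step converts it into this condition on cycles.

\begin{lemma}\label{lcycle}
Every $\Phi\in\cU_n$ has the cycle property.
\end{lemma}

\begin{proof}
Let $x\in V$ and $v=x-\Phi\delta x$. The residual at $\delta x$ is $\delta v$. If $v\neq0$, then $\delta v$ is positive on the cut defined by the set where $v$ is largest. Hence $v=0$. In particular,
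\begin{equation}\label{split}
X-\delta\Phi X\in\ker\Phi\qquad\text{for all }X\in\cS.
\end{equation}

An element of $\ker\Phi$ is its own residual, so it is not positive on a cut. For a nonempty proper $S$, apply Gordan's theorem to the projection of $\ker\Phi$ onto the positions $i,j$ with $i\in S$, $j\notin S$. We obtain a nonzero $Y^S\in\cS$, orthogonal to $\ker\Phi$ and supported in $D_S$, with $Y^S_{ij}\geq0$ for $i\in S$, $j\notin S$. Let $Y^S=0$ when $S$ is empty or contains all vertices. We interpolate these matrices in the manner of the Lov\'asz extension:
\[
Y(x)=\int_{-\infty}^{\infty}Y^{\{i:\,x_i>t\}}\,dt,\qquad x\in V.
\]
The map $Y$ is continuous and positively homogeneous, and its values are orthogonal to $\ker\Phi$. From the signs of the $Y^S$,
\begin{equation}\label{mono}
Y(x)_{ij}>0\quad\Longrightarrow\quad x_i>x_j .
\end{equation}

If $S=\{i:x_i>t\}$ is nonempty and proper, then $\langle Y^S,\delta x\rangle>0$. So $x^{\top}Y(x)\one=\langle Y(x),\delta x\rangle>0$ for every nonzero $x\in V$. By compactness and homogeneity, $x^{\top}Y(x)\one\geq\kappa\|x\|^2$ for some $\kappa>0$. For any $u\in V$, it follows that $x^{\top}(Y(x)\one-u)>0$ on a large sphere. By Brouwer's theorem, the equation $Y(x)\one=u$ has a solution $x\in V$.

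Suppose that a directed cycle $C$ carries no kernel element of the required kind. Then $0$ is not in the convex hull of the vectors $\Phi U^{ij}$, where $i\to j$ runs over the arcs of $C$. So there is a $u\in V$ with $u^{\top}\Phi U^{ij}>0$ for all these arcs. Choose $x$ with $Y(x)\one=u$. By (\ref{split}),
\[
Y(x)_{ij}=\langle Y(x),U^{ij}\rangle=\langle Y(x),\delta\Phi U^{ij}\rangle=u^{\top}\Phi U^{ij}>0
\]
on every arc of $C$. By (\ref{mono}), $x$ decreases strictly around $C$, which is impossible.
\end{proof}

The second step recovers $p$ and $c$ from the kernel. It is a signed form of familiar facts on weak images and unique representability of binary matroids \cite{Lucas}, \cite[Section 6.6]{Oxley}, and the reduction to chordless cycles is the usual one for toric ideals of bipartite graphs. We give a direct proof.

\begin{lemma}\label{lrec}
If $\Phi$ has the cycle property, then $\Phi=\Lambda_{p,c}$ for some $p$ and some positive $c$.
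\end{lemma}

\begin{proof}
Since $\Phi$ maps onto $V$, there is a set $T$ of $n-1$ edges $\{i,j\}$ for which the vectors $\Phi U^{ij}$, $i<j$, form a basis of $V$. No nonzero element of $\ker\Phi$ is supported in $T$. Thus $T$ has no cycle and is a tree.

For $e\notin T$, let $y^e$ be the unique element of $\ker\Phi$ supported in $T\cup\{e\}$ with $y^e_e=1$. These matrices form a basis of $\ker\Phi$. Let $z^e=\pm z_{C(e,T)}$, with the sign chosen so that $z^e_e=1$. The kernel element that the cycle property provides for $C(e,T)$, directed as $z^e$, must be a positive multiple of $y^e$. Hence $y^e$ is supported in $C(e,T)$, and
\[
y^e_f=r_{ef}z^e_f,\quad r_{ef}\geq0,\qquad\text{for }f\in T\cap C(e,T).
\]

Let $M=[z^e_f]$ and $N=[y^e_f]$, with rows $e\notin T$ and columns $f\in T$. We claim that, if a square submatrix $M[I,J]$ is singular, then so is $N[I,J]$. Indeed, a nontrivial combination of the $z^e$, $e\in I$, vanishes on $J$. It is a nonzero circulation supported in $(T\setminus J)\cup I$, so this set contains a cycle. By the cycle property, the set supports a nonzero element of $\ker\Phi$. That element is a nontrivial combination of the $y^e$, $e\in I$, vanishing on $J$, as claimed.

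Let $H$ be the bipartite graph with vertex set $E$ in which $e\notin T$ is adjacent to $f\in T$ when $f\in C(e,T)$. For a cycle $e_1f_1e_2f_2\cdots e_mf_m$ of $H$, put $\alpha_i=r_{e_if_i}$ and $\beta_i=r_{e_{i+1}f_i}$, where $e_{m+1}=e_1$. We show by induction on $m$ that
\begin{equation}\label{binom}
\alpha_1\cdots\alpha_m=\beta_1\cdots\beta_m .
\end{equation}
If the cycle has no chord, the corresponding minor of $M$ has exactly two nonzero terms, each $\pm1$. By total unimodularity they cancel. The same minor of $N$ then equals $\pm(\prod\alpha_i-\prod\beta_i)$, and it is $0$ by the claim. If there is a chord, we may take it to be $e_1f_l$ with $1<l<m$. With $h=r_{e_1f_l}$, the two shorter cycles give
\[
\alpha_1\cdots\alpha_l=\beta_1\cdots\beta_{l-1}h
\quad\text{and}\quad
h\alpha_{l+1}\cdots\alpha_m=\beta_l\cdots\beta_m.
\]
Substitution gives (\ref{binom}), whether or not $h=0$.

Direct each edge $ef$ of $H$ from $e\notin T$ to $f\in T$, and add the reverse arc if $r_{ef}>0$. On a directed cycle $e_1\to f_1\to e_2\to\cdots\to f_m\to e_1$ all $\beta_i$ are positive, and so, by (\ref{binom}), are all $\alpha_i$. Thus an arc with $r_{ef}=0$ joins different strong components. Numbering the strong components in topological order gives $p:E\to\mathbb{Z}$ such that, on the edges of $H$,
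\[
p(e)=p(f)\ \text{ if }r_{ef}>0,\qquad p(e)<p(f)\ \text{ if }r_{ef}=0.
\]
There are also positive numbers $c_g$, $g\in E$, with $r_{ef}=c_e/c_f$ whenever $r_{ef}>0$. To find them, solve these equations along a maximal forest in the subgraph of $H$ on which $r_{ef}>0$. The remaining equations follow from (\ref{binom}). Hence $r_{ef}=\lim_{t\to\infty}c_e(t)/c_f(t)$ on every edge of $H$.

Define $y^e(t)\in\cS$ by $y^e(t)_g=c_e(t)z^e_g/c_g(t)$. Then $y^e(t)\to y^e$. Since $c(t)\circ y^e(t)$ is a circulation, $\Lambda_{c(t)}y^e(t)=0$. In the limit, $\Lambda_{p,c}y^e=0$. So $\Lambda_{p,c}$ and $\Phi$ agree on $\ker\Phi$. They also agree on $\delta V$, and $\cS=\delta V\oplus\ker\Phi$.
\end{proof}

\begin{theorem}\label{thrules}
For a monomial rule $\Phi$, the following are equivalent:
\begin{enumerate}
\item[(i)] $\Phi$ is universally efficient;
\item[(ii)] $\Phi$ has the cycle property;
\item[(iii)] $\Phi$ is one of the geometric means $\Lambda_{p,c}$ in (\ref{layer});
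\item[(iv)] $\Phi$ is a limit of weighted logarithmic least squares rules.
\end{enumerate}
\end{theorem}

\begin{proof}
Lemmas \ref{lcycle} and \ref{lrec} give (i)$\Rightarrow$(ii)$\Rightarrow$(iii), and (\ref{layer}) gives (iii)$\Rightarrow$(iv). Since $\cU_n$ is closed, Lemma \ref{lK} gives (iv)$\Rightarrow$(i).
\end{proof}

Different pairs $p,c$ may give the same rule. To remove the repetition, let $\theta(\Phi)\in\mathbb{R}^E$ have entries
\[
\theta(\Phi)_{\{i,j\}}=(\delta\Phi U^{ij})_{ij}.
\]
This is the exponent of $a_{ij}$ in the formula for $w_i/w_j$. The \emph{spanning tree polytope} $P_n\subseteq\mathbb{R}^E$ is the convex hull of the indicator vectors $\one_T$ of the trees. Once Theorem \ref{thrules} is known, the next result follows by the classical entropy, or moment map, argument; compare \cite{Birch,GGMS}.

\begin{theorem}\label{thpoly}
The map $\theta$ is a homeomorphism from $\cU_n$ onto $P_n$. Thus a universally efficient monomial rule is determined by the exponents of $a_{ij}$ in $w_i/w_j$, and $\cU_n$ is homeomorphic to a closed ball of dimension $\binom n2-1$.
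\end{theorem}

\begin{proof}
We have $\theta(\Phi_T)=\one_T$, so $\theta(\Phi_\mu)=\sum_T\mu_T\one_T$. The sets $\cT_p$ are the vertex sets of the nonempty faces of $P_n$, and $\theta(\Lambda_{p,c})$ lies in the relative interior of the face given by $p$.

Suppose that two probability vectors $\mu,\mu'$ of the form in (\ref{layer}) give the same point of $P_n$. Then they have the same support. On that support, $\log\mu_T-\log\mu'_T$ is an affine function of $\one_T$. Hence
\[
\sum_T(\mu_T-\mu_T')(\log\mu_T-\log\mu_T')=0,
\]
which forces $\mu=\mu'$. By Theorem \ref{thrules}, $\theta$ is injective on $\cU_n$.

A point $\xi\in P_n$ lies in the relative interior of a face, with vertex set $\cT_p$ say. Among the probability vectors on $\cT_p$ with $\sum\mu_T\one_T=\xi$, choose one that maximizes $-\sum\mu_T\log\mu_T$. A strictly positive feasible vector exists, and $-s\log s$ has infinite slope at $0$, so the maximizer is strictly positive. By Lagrange multipliers, $\log\mu_T$ is an affine function of $\one_T$. So $\Phi_\mu=\Lambda_{p,c}$ for some $c$, and $\theta$ is onto.

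The set $\cU_n$ is closed, and it is bounded by (\ref{layer}). The continuous bijection $\theta$ is therefore a homeomorphism. Finally, the coordinates of a point of $P_n$ sum to $n-1$, and for any distinct edges $e,f$ there are two trees that differ by exchanging $e$ and $f$. So $\dim P_n=\binom n2-1$.
\end{proof}

The rules in Theorem \ref{thFJ} correspond to the points with $\theta_{\{i,j\}}=\lambda_i+\lambda_j$. They form a simplex of dimension $n-1$, which is all of $P_n$ only when $n=3$. Also, the integer points of $P_n$ are its vertices. So the tree vectors are the only universally efficient monomial rules in which all ratios $w_i/w_j$ have integer exponents.

Theorem \ref{thrules} restricts rules that are not monomial as well. Let $\Psi:\cS\to V$ be any universally efficient rule, in logarithmic coordinates, with derivative $\Phi$ at a consistent point $\delta x$. Its residual at $\delta x$ is $0$, so its residual at $\delta x+tX$ is $t(X-\delta\Phi X)+o(t)$. Lemma \ref{lcut}, for small $t>0$, gives $\Phi\in\cU_n$. Thus $\Psi$ agrees with some $\Lambda_{p,c}$ to first order at $\delta x$.

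\section{Spanning trees of a reciprocal matrix}\label{s5}

The weights in (\ref{layer}) have a special form, whereas those in Theorem \ref{thFJ} are arbitrary. We now find the families of trees that allow arbitrary weights. Some restriction is needed.

\begin{example}\rm
Let
\[
A=\begin{bmatrix}1&1&1&1\\ 1&1&\frac19&1\\ 1&9&1&4\\ 1&1&\frac14&1\end{bmatrix}.
\]
The star centered at $1$ gives $[1\ \ 1\ \ 1\ \ 1]^{\top}$, and the path $1,2,3,4$ gives $[1\ \ 1\ \ 9\ \ \frac94]^{\top}$. Their geometric mean $w=[1\ \ 1\ \ 3\ \ \frac32]^{\top}$ has $w_i/w_4<a_{i4}$ for $i=1,2,3$, so it is inefficient.
\end{example}

\begin{lemma}\label{lcomp}
For trees $T,T'$, the following are equivalent:
\begin{enumerate}
\item[(a)] $C(e,T)$ is fundamental for $T'$, for every $e\in T'\setminus T$;
\item[(b)] $D(e,T')$ is fundamental for $T$, for every $e\in T'\setminus T$;
\item[(c)] there is a bijection $\pi:T'\setminus T\to T\setminus T'$ with $C(e,T)=C(\pi(e),T')$ and $D(e,T')=D(\pi(e),T)$ for all $e$.
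\end{enumerate}
\end{lemma}

\begin{proof}
Clearly (c) implies (a) and (b). Assume (a), and let $\pi(e)$ be the edge of $C(e,T)$ outside $T'$. Then $\pi(e)\in T\setminus T'$ and $C(e,T)=C(\pi(e),T')$. So $\pi(e)$ determines $e$, and $\pi$ is a bijection. The cut $D(\pi(e),T)$ has no edge of $T\cap T'$. By (\ref{orth}), it contains $g\in T'\setminus T$ exactly when $\pi(e)\in C(g,T)$, that is, when $g=e$. Hence it equals $D(e,T')$.

Assume (b), and let $\pi(e)$ be the edge of $D(e,T')$ in $T$. Then $\pi(e)\in T\setminus T'$ and $D(e,T')=D(\pi(e),T)$, so $\pi$ is again a bijection. By (\ref{orth}), $\pi(g)\in C(e,T)$ exactly when $e\in D(\pi(g),T)=D(g,T')$, that is, when $g=e$. Hence $C(e,T)=C(\pi(e),T')$.
\end{proof}

We call such trees \emph{compatible}, and call $e$ and $\pi(e)$ \emph{partners}. By (c), compatibility is symmetric. It says that, after $T\cap T'$ is contracted, each remaining edge of one tree is parallel to an edge of the other. A nonempty family $\cT$ of trees is \emph{compatible} if any two of its members are.

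Fix a compatible family $\cT$. For a cycle $C$ and an edge $g$, put
\[
\cT(g,C)=\{T\in\cT:C\setminus T=\{g\}\},\qquad Q(C)=\{g:\cT(g,C)\neq\emptyset\}.
\]
For an edge $e$, partition the trees in $\cT$ that contain $e$ according to the cut $D(e,T)$. We call the parts the \emph{inner classes} of $e$, and from now on $p(e)$ denotes their number.

\begin{lemma}\label{lclass}
Let $\cT$ be compatible and let $C$ be a cycle.
\begin{enumerate}
\item[(a)] If $e\in Q(C)$, the inner classes of $e$ are the sets $\cT(g,C)$ with $g\in Q(C)\setminus\{e\}$. In particular, $p(e)=|Q(C)|-1$.
\item[(b)] If $e\in C\setminus Q(C)$, then $p(e)\geq|Q(C)|$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $e\in C$ and $T\in\cT(g,C)$ with $g\neq e$. Then $e\in T$, and $D(e,T)\cap C=\{e,g\}$ by (\ref{orth}). So trees belonging to different $g$ lie in different inner classes of $e$. This proves (b).

For (a), fix $T_0\in\cT(e,C)$. Any $T\in\cT$ containing $e$ is compatible with $T_0$. By Lemma \ref{lcomp}, $T\in\cT(g,C)$ for some $g\neq e$, and $D(e,T)=D(g,T_0)$. This cut depends only on $g$.
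\end{proof}

\begin{theorem}\label{thtrees}
For a nonempty family $\cT$ of trees, the following are equivalent:
\begin{enumerate}
\item[(i)] for every $A\in\PC_n$, every weighted geometric mean of the vectors $w^T$, $T\in\cT$, lies in $\cE(A)$;
\item[(ii)] for every $A\in\PC_n$, the geometric mean of the vectors $w^T$ over any nonempty subfamily of $\cT$ lies in $\cE(A)$;
\item[(iii)] for any $T,T'\in\cT$, there is a $t\in(0,1)$ with $(1-t)\Phi_T+t\Phi_{T'}\in\cU_n$;
\item[(iv)] $\cT$ is compatible.
\end{enumerate}
\end{theorem}

\begin{proof}
The implications (i)$\Rightarrow$(ii)$\Rightarrow$(iii) are immediate.

(iii)$\Rightarrow$(iv). Let $\Phi=(1-t)\Phi_T+t\Phi_{T'}\in\cU_n$ and $e=\{i,j\}\in T'\setminus T$. Write $D(e,T')=D_S$ with $i\in S$, and direct $C=C(e,T)$ so that $i\to j$ is an arc. By Lemma \ref{lcycle}, there is a nonzero $X\in\ker\Phi$ that is supported in $C$ and nonnegative along its arcs. For $g\in T\cap T'$ we have $X_g=(\delta\Phi X)_g=0$. As $C\subseteq T\cup\{e\}$, the matrix $X$ vanishes on $T'\setminus\{e\}$. Therefore $\delta\Phi_{T'}X=X_{ij}\,\delta\one_S$, and
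\[
0=(\delta\Phi X)_f=(1-t)X_f+tX_{ij}(\delta\one_S)_f\qquad\text{for all }f\in T.
\]
Since $X\neq0$, this forces $X_{ij}>0$. It then shows that every edge of $T\cap D_S$ lies on $C$ and is directed into $S$. So $e$ is the only arc of $C$ that leaves $S$, and $|T\cap D_S|=1$. This is condition (b) of Lemma \ref{lcomp}.

(iv)$\Rightarrow$(i). Let $\mu$ be a probability vector on $\cT$. A subfamily of a compatible family is compatible, so we may assume that all its entries are positive. Then $\nu(g,C)$ is the total weight of $\cT(g,C)$, and $k_C$ has support $Q(C)$. For each edge $e$, let $c_e>0$ be the product of the total weights of the inner classes of $e$, the empty product being $1$. By Lemma \ref{lclass}(a),
\begin{equation}\label{balance}
c_e\,\nu(e,C)=\prod_{g\in Q(C)}\nu(g,C)=:\gamma_C\qquad\text{for all }e\in Q(C).
\end{equation}

Fix a nonempty proper $S$, and let $p^*$ be the largest value of $p$ on $D_S$. Define $Y\in\cS$ by
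\[
Y_e=\begin{cases}c_e(\delta\one_S)_e&\text{if }p(e)=p^*,\\ 0&\text{otherwise.}\end{cases}
\]
We claim that $\langle Y,k_C\rangle=0$ for every cycle $C$. If $|Q(C)|\neq p^*+1$, the supports of $Y$ and $k_C$ are disjoint, by Lemma \ref{lclass}(a). Suppose that $|Q(C)|=p^*+1$. By Lemma \ref{lclass}, $p=p^*$ on $Q(C)$ and $p>p^*$ on $C\setminus Q(C)$. In particular, $C\cap D_S\subseteq Q(C)$. From (\ref{balance}),
\[
\langle Y,k_C\rangle=\gamma_C\sum_{e\in Q(C)}(\delta\one_S)_e(z_C)_e=\gamma_C\langle\delta\one_S,z_C\rangle=0.
\]

By Lemma \ref{lres}, every residual $R$ of $\Phi_\mu$ satisfies $\langle Y,R\rangle=0$. The left side is a nonempty sum, with positive coefficients, of entries $R_{ij}$ with $i\in S$ and $j\notin S$. These entries cannot all be positive. Since $S$ was arbitrary, Lemma \ref{lcut} gives (i).
\end{proof}

\begin{example}\rm
Two stars are compatible, because an edge in one of them but not in the other cuts off a vertex that is a leaf of both. This gives Theorem \ref{thFJ}.

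The $n$ paths obtained by deleting one edge from a Hamiltonian cycle are compatible, by Lemma \ref{lcomp}(a). The efficiency of their weighted geometric means is known from \cite{FJ3}.
\end{example}

\begin{example}\rm
Partition the alternatives into clusters $V_1,\ldots,V_m$, and fix a tree $H$ whose vertices are the clusters. Choose a representative in each cluster, join each other alternative to the representative of its cluster, and join the representatives along $H$. As the representatives vary, we get a compatible family. Indeed, let $e\in T'\setminus T$. If $e$ joins two clusters, then $D(e,T')$ comes from an edge of $H$ and contains exactly one edge of $T$. Otherwise $e$ cuts off a vertex that is a representative in neither tree, and so is a leaf of both.

The case $m=1$ is that of the columns. For $m=2$, let $\mu_{rs}$ be any probability vector on $V_1\times V_2$. Then
\[
w_i=\prod_{r,s}(a_{ir}a_{rs})^{\mu_{rs}}\quad(i\in V_1),\qquad
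w_j=\prod_{r,s}a_{js}^{\mu_{rs}}\quad(j\in V_2)
\]
is efficient for every $A$. These rules are distinct, as $\theta_{\{r,s\}}=\mu_{rs}$. With clusters of nearly equal size, they form a simplex in $\cU_n$ of dimension $\lfloor n^2/4\rfloor-1$.
\end{example}

\begin{example}\label{excore}\rm
Fix a tree on $k$ of the alternatives, and attach each of the other $n-k$ alternatives, as a leaf, to any one of these $k$. The resulting $k^{n-k}$ spanning trees are compatible, by Lemma \ref{lcomp}(b).
\end{example}

\section{The largest compatible families}\label{s6}

We show that, for $n\geq4$, no compatible family is larger than the best one in Example \ref{excore}. Let $\cT$ be compatible. An edge is \emph{common} if it lies in every member of $\cT$, and \emph{variable} if it lies in some but not all. For a variable edge $e$, partition the trees in $\cT$ that omit $e$ according to $C(e,T)$. The parts are the \emph{outer classes} of $e$, and $q(e)$ is their number. The inner and outer classes together partition $\cT$ into $p(e)+q(e)$ \emph{classes}.

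Join two variable edges if they are partners for some pair of trees in $\cT$, and call the connected components of the resulting graph \emph{blocks}. By Lemma \ref{lcomp}(c), every tree in $\cT$ has the same number $s_B$ of edges in a block $B$.

\begin{lemma}\label{lblock}
All edges of a block $B$ have the same classes, and the same values $p_B$ and $q_B$ of $p$ and $q$. If $p_B\geq2$, then $3\leq p_B+q_B\leq s_B+1$.
\end{lemma}

\begin{proof}
Let $e\in T'\setminus T$ and $f\in T\setminus T'$ be partners in $B$. Put $C=C(e,T)=C(f,T')$ and $D=D(e,T')=D(f,T)$, so that $C\cap D=\{e,f\}$. Let
\[
\cT^*(g,D)=\{T''\in\cT:D\cap T''=\{g\}\},\qquad Q^*(D)=\{g:\cT^*(g,D)\neq\emptyset\}.
\]
Both $e$ and $f$ lie in $Q(C)$ and in $Q^*(D)$. By Lemma \ref{lcomp}, any two edges of $Q(C)$ are partners, as are any two edges of $Q^*(D)$. So both sets are contained in $B$.

If $T''\in\cT$ omits $e$, compatibility with $T'$ gives $T''\in\cT^*(g,D)$ for some $g\neq e$, and $C(e,T'')=C(g,T')$. This cycle depends only on $g$, and it determines $g$ because it meets $D$ in $\{e,g\}$. Thus the outer classes of $e$ are the sets $\cT^*(g,D)$ with $g\in Q^*(D)\setminus\{e\}$. Its inner classes are given by Lemma \ref{lclass}(a). The same descriptions hold for $f$. They show that $\cT(f,C)$ and $\cT^*(e,D)$ both consist of all trees in $\cT$ that contain $e$ and omit $f$. Likewise $\cT(e,C)=\cT^*(f,D)$. Hence $e$ and $f$ have the same classes, with $p=|Q(C)|-1$ and $q=|Q^*(D)|-1$ for both. The first claim follows.

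If $p_B\geq2$, choose $g\in Q(C)\setminus\{e,f\}$ and $T''\in\cT(g,C)$. This tree contains the $p_B$ edges of $Q(C)\setminus\{g\}$. Since $e$ and $f$ are among them, $D$ is not fundamental for $T''$. By Lemma \ref{lcomp}(b), $D$ is fundamental for every member of $\cT$ that omits an edge of $Q^*(D)$. So $T''$ also contains the $q_B+1$ edges of $Q^*(D)$. As $C\cap D=\{e,f\}$, we get $s_B\geq p_B+(q_B+1)-2$. Finally, $q_B\geq1$ because $e$ is variable.
\end{proof}

\begin{theorem}\label{thcount}
For $n\geq4$, the largest size of a family satisfying the conditions of Theorem \ref{thtrees} is
\[
\max_{1\leq k\leq n}k^{n-k}.
\]
\end{theorem}

\begin{proof}
Example \ref{excore} gives the lower bound. Let $\cT$ be compatible, and let $F$ be the forest of common edges on $\{1,\ldots,n\}$. Let its components, including isolated vertices, have sizes $k=n_1\geq n_2\geq\cdots\geq n_m$. Each tree in $\cT$ has $m-1$ variable edges. Let $\mathcal{B}$ be the set of blocks with $p_B\geq2$, and let $\sigma=\sum_{B\in\mathcal{B}}s_B$.

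Place two trees in the same \emph{cell} if they lie in the same class for every $B\in\mathcal{B}$. By Lemma \ref{lblock}, $s_B\geq2$ for these blocks, and the number of cells is at most
\begin{equation}\label{cells}
\prod_{B\in\mathcal{B}}(s_B+1)\leq3^{\sigma/2}.
\end{equation}

Fix a cell and a tree $T_0$ in it. Any other $T$ in the cell has the same edges as $T_0$ in each $B\in\mathcal{B}$. So $T$ arises from $T_0$ by replacing some of the other $m-1-\sigma$ variable edges by their partners. Let $e\in T_0\setminus T$ have partner $e'$, and let $C=C(e',T_0)=C(e,T)$. Any $f\in C\setminus\{e,e'\}$ lies in both trees, and
\[
D(f,T_0)\cap C=\{f,e'\},\qquad D(f,T)\cap C=\{f,e\}.
\]
Thus $p(f)\geq2$, and $T_0$ and $T$ are in different inner classes of $f$. As they are in the same cell, $f$ cannot be variable. So $C\setminus\{e,e'\}\subseteq F$, and $e'$ joins the same two components of $F$ as $e$.

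Contract $F$ in $T_0$, and root the resulting tree at the first component. An edge from the $i$-th component to its parent can be kept or replaced in at most $kn_i$ ways. Hence a cell has at most $k^{m-1-\sigma}n_2\cdots n_m$ members.

If $k\geq2$, then $3^{\sigma/2}\leq k^\sigma$ and $kn_i\leq k^{n_i}$. So
\[
|\cT|\leq\prod_{i=2}^m(kn_i)\leq k^{n-k}.
\]
If $k=1$, each cell has one member. For $n\geq5$, (\ref{cells}) gives $|\cT|\leq3^{(n-1)/2}\leq3^{n-3}$. For $n=4$, the set $\mathcal{B}$ has at most one block, with $s_B\leq3$, and so $|\cT|\leq4=2^{4-2}$.
\end{proof}

For $n=10$ the maximum is $4096$. Taking $k$ near $n/\log n$ shows that it is $n^{n-o(n)}$ in general; the number of all trees is $n^{n-2}$.

\section{Conclusions}\label{s7}

The efficiency of the geometric means of columns is one case of a property of spanning trees. All geometric means from a family of tree vectors are universally efficient exactly when the family is compatible, and this can be checked two trees at a time. We have found the largest size of such a family. We have also described every universally efficient formula that is a product of fixed powers of the comparisons: there is exactly one for each point of the spanning tree polytope.

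These results answer the question of \cite{FJ1} on the geometric mean of two efficient vectors when the vectors come from monomial rules and efficiency is required for every matrix. Theorem \ref{thtrees} gives the answer for tree vectors, and Theorem \ref{thrules}, applied to the mean, gives it in general. We do not settle the question for two arbitrary efficient vectors of a single matrix. For universally efficient rules that are not monomial, we have identified only the possible derivatives at consistent matrices.

\end{document}
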